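# The Exact Error of Learning Model-Based Sparsity in Generalized Linear Models via Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy methods for structured sparsity use the sparsity model only through its projection operator. We find the exact limit of all such methods in Generalized Linear Models with Gaussian covariates. Suppose that the model has at most $e^L$ supports of size $k=o(L)$, that the norm of the parameter is known, and that $n\approx2\tau L$ samples are observed. The limiting squared error $v$ solves a scalar equation $\tau\rho(v)=1$, where $\rho$ depends only on the link function and the norm. A message passing algorithm attains this error for every model, with $O(\log n)$ projections and no condition on the restricted Hessian. For some models, no algorithm does better without exponentially many projections, however it processes the data. In linear regression with small noise, the transition occurs at $n=2L$, although exhaustive search succeeds with any constant fraction of these samples.

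## I. Introduction

Estimation problems in imaging, genomics, and network analysis often have far more unknowns than observations. Sparsity makes such problems solvable, and fewer observations are needed when the support is known to come from a short list of patterns. The list is usually still too long to search, but its best fit to a given vector can often be computed quickly. Model-based compressed sensing [2] is built on this projection step.

Bahmani, Boufounos, and Raj [1] carried the approach beyond least squares. They proved that projected gradient descent contracts toward the parameter, up to an approximation error, when the cost has a Stable Model-Restricted Hessian (SMRH) with condition number below 3. For Generalized Linear Models (GLMs) they verify the SMRH with a number of samples proportional to the logarithm of the size of the model. Their curvature bounds for logistic regression differ by a factor $\cosh^2(r/2)$, where $r$ bounds the norm of the parameter, so this verification requires small $r$. They close by asking whether the approximation error can be improved, or whether it is a by-product of the SMRH.

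Later work has extended these guarantees to inexact projections [3], to large condition numbers at the cost of larger supports [4], and to other nonlinear observations [5]. These results determine sample sizes and errors up to constant factors. For least squares with Gaussian covariates, the explicit guarantee of Oymak, Recht, and Soltanolkotabi [6] for non-convex constraints requires 32 times a squared Gaussian width.

Exact constants are known for approximate message passing (AMP). Its error in linear regression is governed by the risk of the denoiser it uses [7], [8], and it extends to GLMs [9], [10]. The work closest to our upper bound is that of Takeuchi [11], who analyzes AMP for GLMs with plain sublinear sparsity, a uniformly random support, and iid non-zero entries. The known optimality results for AMP, such as [12], concern algorithms whose access to the data is restricted. To our knowledge, neither the optimal constant for general sparsity models nor a matching lower bound for projection-based methods has been obtained.

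In this paper we answer the question of [1] for Gaussian covariates. Section II describes an algorithm that needs only the projection and returns an estimate in the model. Section III shows that it attains an explicit error $v^\star$ for every model and every parameter of a given norm. It then gives a family of models on which every algorithm with subexponentially many projections has error at least $v^\star$. This lower bound is unconditional and allows unlimited computation on the data. Section IV evaluates $v^\star$ in linear, logistic, and Poisson regression, and Section V concludes. The proofs are in the Appendix.

*Notation.* We write $[p]=\{1,\dots,p\}$. The vector $a|_S$ agrees with $a$ on $S$ and vanishes elsewhere, and $1_S$ is the indicator of $S$. The Euclidean norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. For vectors, $o_P(\cdot)$ and $O_P(\cdot)$ refer to the Euclidean norm. Scalar functions act on vectors entrywise. Logarithms are natural.

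## II. Problem Statement and Algorithm

We use the sparsity models of [1].

**Definition 1.** Let $\mathcal C_k$ be a family of subsets of $[p]$ of size at most $k$. The model $\mathcal M(\mathcal C_k)$ consists of all subsets of members of $\mathcal C_k$. Put
$$\|a\|_{\mathcal C}=\max_{S\in\mathcal C_k}\|a|_S\|.$$
A *projection oracle* takes $a\in\mathbb R^p$ and returns a set $S$ attaining this maximum. We denote by $\mathrm P_{\mathcal C_k,r}[a]$ the Euclidean projection of $a|_S$ onto the centered ball of radius $r$.

The operator $\mathrm P_{\mathcal C_k,r}$ is the bounded projection used in [1].

We observe $n$ iid pairs $(x_i,y_i)$ with $x_i\sim N(0,I_p)$. Given $z=\langle x_i,\theta^\star\rangle$, the response has density $\exp(yz-\psi(z))$ with respect to a fixed measure. We assume that
$$0<\psi''(z)\le Ce^{C|z|}\qquad(z\in\mathbb R)$$
for some $C$. This covers linear, logistic, and Poisson regression. The parameter satisfies $\mathrm{supp}(\theta^\star)\in\mathcal M(\mathcal C_k)$ and $\|\theta^\star\|=r$. The Fisher information is $J=\mathbb E\,\psi''(rW)$, where $W\sim N(0,1)$.

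The function $\psi$ and the numbers $r,\tau>0$ are fixed and known. We consider sequences of problems with
$$n,p\to\infty,\qquad \log|\mathcal C_k|\le L,\qquad k=o(L),\qquad \frac n{2L}\to\tau. \tag{1}$$

*Remark 1.* The condition $k=o(L)$ says that locating the support costs more than fitting its coefficients. It holds for plain sparsity with $k=o(p)$, and for perfect matchings of $K_{k,k}$, where $L=\log k!$. It also holds for rooted $k$-node subtrees of a $b$-ary tree with $b\to\infty$, where one can take $L=k\log(eb)$.

We replace the projection step by a softer operation. Let
$$\mathcal Q=\mathrm{conv}\{1_S:S\in\mathcal M(\mathcal C_k)\},\qquad \chi(q)=\frac{2q}{1+q}.$$
For $a\in\mathbb R^p$ define
$$D(a)_i=\chi(q_i)\,a_i,\qquad\text{where } q\in\arg\max_{q\in\mathcal Q}\ \sum_i a_i^2\chi(q_i). \tag{2}$$
This is a concave maximization. One Frank–Wolfe step for it is one oracle call, at the vector with entries $a_i/(1+q_i)$. Let $\widetilde D(a)$ be the result of using $\lceil\log n\rceil$ such steps in place of the exact maximizer.

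*Remark 2.* The map $D$ is twice the proximal map of half a squared latent group norm [13], which for plain sparsity is the $k$-support norm [14]. It is also closely related to $Q$-aggregation [15]. What we need from it is that it errs essentially only by omission. By Lemma 2, its Gaussian risk outside the true support is at most $8k$ times the noise variance, whatever the size of the model.

Algorithm 1 is a variant of generalized AMP [9]. Its parameters are error levels $r^2=v_0>\dots>v_K>0$, score functions $\phi_t$, gains $\gamma_t$, and a number $\delta>0$. They are chosen in Section III. We write $c_t=\sqrt{r^2-v_t}$.

> **Algorithm 1: Message Passing with a Model Projection Oracle**
>
> Set aside $K$ validation batches of $n_0=\lceil\sqrt n\rceil$ samples each. Let $X$ (one row per sample) and $y$ hold the remaining samples, and let $n$ now denote their number. Set $\mu_0=0$.
>
> For $t=0,\dots,K-1$, draw independent $\xi_t,\xi_t'\sim N(0,I_n)$ and do the following.
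>
> 1. Find $\omega_t\in\mathrm{span}(s_0,\dots,s_{t-1})$ such that $\langle\omega_t,s_l\rangle=\frac n{\gamma_l}\big(\langle a_l,\mu_t\rangle-c_t\big)$ for all $l<t$. In particular $\omega_0=0$.
> 2. $o_t\leftarrow X\mu_t-\omega_t+\sqrt{1-\|\mu_t\|^2}\,\xi_t$.
> 3. $s_t\leftarrow\phi_t(y,o_t)+\delta\xi_t'$.
> 4. $a_t\leftarrow c_t\mu_t+\frac{\gamma_t}nX^\top s_t$.
> 5. $\theta^{(t+1)}\leftarrow\mathrm P_{\mathcal C_k,r}[\widetilde D(a_t)]$.
> 6. $\hat c\leftarrow\frac1{Jn_0}\sum y_i\langle x_i,\theta^{(t+1)}\rangle$, summing over a fresh validation batch.
> 7. $\mu_{t+1}\leftarrow c_{t+1}\theta^{(t+1)}/\max\{\hat c,\ c_{t+1}\|\theta^{(t+1)}\|\}$, with $0/0=0$.
>
> Return $\theta^{(K)}$.

Lines 4 and 5 correspond to the gradient step and the projection of [1]. Line 1 removes the dependence created by reusing the samples. Lines 2, 6, and 7 calibrate the predictions to the scheduled error level.

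## III. Theoretical Analysis

### A. The Error Curve

The following quantity measures what one response reveals about the part of the parameter that is still unknown. It is the output-channel quantity in the state evolution of generalized AMP [9], [10].

**Definition 2.** For $v\in(0,r^2]$, let $U,W$ be independent standard normal variables, and let $y$ be the response to
$$z=\sqrt{r^2-v}\,U+\sqrt v\,W. \tag{3}$$
Define
$$\rho(v)=\mathbb E\big(\mathbb E[W\mid y,U]\big)^2.$$
If $\tau\rho(r^2)\le1$, put $v^\star=r^2$. Otherwise, let $v^\star$ be the solution of
$$\tau\rho(v^\star)=1. \tag{4}$$

Lemma 1 shows that $\rho$ is continuous and strictly increasing, and that $\rho(v)\sim Jv$ as $v\to0$. Thus $v^\star$ is well defined and positive.

### B. Accuracy Guarantee

Fix $\epsilon>0$. If $v^\star+\epsilon\ge r^2$, the estimate $0$ already has squared error at most $v^\star+\epsilon$, and we return it. Otherwise put $v_K=v^\star+\epsilon$, so that $\tau\rho(v_K)>1$. Take a geometric sequence of levels from $v_0=r^2$ to $v_K$, with $K$ so large that
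$$\tau\rho(v_t)\,v_{t+1}>v_t\qquad(t<K).$$

Consider (3) with $v=v_t$, and let $\xi'$ be an independent standard normal variable. Choose $\delta>0$ and functions $\phi_t(y,u)$, each a bounded Lipschitz function plus a multiple of $u$, such that $s=\phi_t(y,U)+\delta\xi'$ satisfies
$$\mathbb Es^2=1,\qquad \mathbb E[sU]=0,\qquad \kappa_t:=\mathbb E[sW]>\sqrt{\frac{v_t}{\tau v_{t+1}}}. \tag{5}$$
Such a choice exists. The variable $\mathbb E[W\mid y,U]/\sqrt{\rho(v_t)}$ satisfies (5) with $\kappa_t=\sqrt{\rho(v_t)}$, and bounded Lipschitz functions are dense in $L^2$. Finally, set $\gamma_t=\sqrt{v_t}/\kappa_t$. None of these choices depends on the model or on the dimensions.

**Theorem 1.** *Fix $\epsilon>0$. Consider any sequence of models satisfying (1), and any parameters $\theta^\star$ in these models with $\|\theta^\star\|=r$. Algorithm 1 makes $O(\log n)$ oracle calls and $O(np)$ other operations. Its output $\widehat\theta$ satisfies $\mathrm{supp}(\widehat\theta)\in\mathcal M(\mathcal C_k)$, $\|\widehat\theta\|\le r$, and*
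$$\mathbb P\big(\|\widehat\theta-\theta^\star\|^2\le v^\star+\epsilon\big)\to1.$$

The implied constants depend only on $\psi,r,\tau,\epsilon$. There is no restriction on $r$, on the restricted condition number, or on how fast $p$ grows.

### C. Lower Bound

An *oracle algorithm* is any randomized procedure that receives the samples and accesses the model only through adaptive calls to the projection oracle. Its output need not belong to the model.

**Theorem 2.** *For every $\epsilon>0$ there is $c=c(\psi,r,\tau,\epsilon)>0$ with the following property. Suppose that*
$$k,L\to\infty,\qquad p\ge k^3,\qquad L=o(k\log p),\qquad \frac n{2L}\to\tau. \tag{6}$$
*There is a random model with $|\mathcal C_k|\le e^L$, a projection oracle for it, and a random parameter $\theta^\star$ in it with $\|\theta^\star\|=r$, such that every oracle algorithm making at most $e^{cL}$ calls satisfies*
$$\mathbb P\big(\|\widehat\theta-\theta^\star\|^2\ge v^\star-\epsilon\big)\to1.$$

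The condition $L=o(k\log p)$ says that the model is much smaller than the plain sparsity model. Conditions (1) and (6) hold together, for example, when $p=k^3$ and $L=k\sqrt{\log k}$.

The hard model is a product of many random lists. Exhaustive search can decode all the lists jointly. The oracle reveals only a negligible part of each list, so an algorithm that looks for the correct entry of one list must treat the others as noise. The information available about that entry is then determined by $\rho$.

**Corollary 1.** *Under (1) and (6), $v^\star$ is the infimum of the squared errors that an algorithm with $e^{o(L)}$ oracle calls can guarantee, with probability tending to one, over all models and all parameters of norm $r$. In particular:*

1. *such an algorithm can improve on the estimate $0$ by a constant if and only if $\tau>1/\rho(r^2)$;*
2. *as $\tau\to\infty$, the optimal error is $(1+o(1))/(\tau J)$.*

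*Proof.* Theorem 1 gives the upper bound. Theorem 2, after averaging over its random instance, gives the lower bound. The two consequences follow from (4) and Lemma 1. ∎

## IV. Application in Linear, Logistic, and Poisson Regression

### A. Linear Regression

For responses $\langle x_i,\theta^\star\rangle+N(0,\sigma^2)$ we have $\rho(v)=v/(v+\sigma^2)$. Therefore
$$v^\star=\begin{cases}r^2,&\tau\le1,\\[2pt] \min\{r^2,\ \sigma^2/(\tau-1)\},&\tau>1.\end{cases} \tag{7}$$
This is the noise-sensitivity formula of [7], with $2L$ in the role of the denoising risk. The boundary $\tau\rho(r^2)=1$ is also the familiar AMP threshold for sparse superposition codes with flat power allocation [16].

Thus $(2+\epsilon)\log|\mathcal C_k|$ samples give error $O(\sigma^2)$ for every model with $k=o(\log|\mathcal C_k|)$. For plain sparsity this is the classical $2k\log(p/k)$. For rooted subtrees of a $b$-ary tree with $b\to\infty$, it is $2k\log b$ to leading order.

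The failure at $\tau\le1$ is computational. Fix any $\tau>0$. A union bound gives $\|Xu\|\le A\sqrt n$ for all unit vectors $u$ supported on a union of two members of $\mathcal C_k$, with probability tending to one and $A=A(\tau)$. For a single unit vector,
$$\mathbb P(\|Xu\|\le2\eta\sqrt n)\le(4e\eta^2)^{n/2}.$$
These vectors have an $(\eta/A)$-net, taken within each support, of size $e^{2L+O(k)}$. For small $\eta=\eta(\tau)$ it follows that $\|Xu\|\ge\eta\sqrt n$ for all of them.

So least squares over the model, computed by exhaustive search, has squared error at most $9\sigma^2/\eta^2$ with probability tending to one. For $\tau\le1$ and small $\sigma$ it is nearly exact. On the instances of Theorem 2, every efficient oracle algorithm is no better than returning zero.

### B. Logistic and Poisson Regression

For $\psi(z)=\log(1+e^z)$, Gaussian integration by parts gives $\mathbb E[W\mid y]=\pm2rJ$ at $v=r^2$. Hence $\rho(r^2)=4r^2J^2$, and nontrivial estimation starts at
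$$n=\frac{L}{2r^2J^2}.$$
As $r\to\infty$ we have $rJ\to1/\sqrt{2\pi}$, and the threshold tends to $\pi L$. The sample requirement therefore stays bounded as the radius grows.

For $\psi(z)=e^z$ the curvature is unbounded, but both theorems still apply. Here $J=e^{r^2/2}$, so the optimal squared error for large $\tau$ is asymptotic to $2e^{-r^2/2}L/n$.

## V. Conclusion

We determined how far the statistical guarantees of projection-based estimation can be improved for GLMs with Gaussian covariates. The restricted Hessian condition can be dropped, and the approximation error can be reduced to the solution of (4). Beyond that point, exponentially many projections are needed in the worst case.

The results assume that the norm of the parameter is known, and the lower bound concerns the worst model, so particular models may be easier. The exact constant remains open when $k$ is proportional to $L$, as for binary trees, and for non-Gaussian covariates.

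## Appendix: Proofs

**Lemma 1.** *The function $\rho$ is positive, continuous, and strictly increasing on $(0,r^2]$, and $\rho(v)/v\to J$ as $v\to0$.*

*Proof.* Let $V=\mathrm{Var}(z\mid y,U)$, so that $1-\rho(v)=\mathbb EV/v$. The conditional density of $z$ is proportional to
$$\exp\Big(-\frac{(z-\sqrt{r^2-v}\,U)^2}{2v}+yz-\psi(z)\Big).$$
For a density proportional to $e^{-f}$ with $f''>0$, the Brascamp–Lieb inequality [17] bounds the variance by $\mathbb E[1/f'']$. Hence $0<V<v$, and $\rho(v)>0$.

Observing $U$ is equivalent to observing $\sqrt s\,z+N(0,1)$, where $1/v=r^{-2}+s$. The minimum mean-square error in this channel is continuous for $s\ge0$, and its derivative for $s>0$ is minus the mean of the squared conditional variance [18]. Applying this conditionally on $y$ gives
$$\frac{d}{ds}\big(1-\rho\big)=\mathbb EV-\frac{\mathbb EV^2}{v}>0.$$
Since $v$ decreases with $s$, the function $\rho$ is continuous and strictly increasing.

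Integration by parts in the conditional density gives
$$\mathbb E[W\mid y,U]=\sqrt v\;\mathbb E[y-\psi'(z)\mid y,U].$$
As $v\to0$, the difference $\psi'(z)-\psi'(\sqrt{r^2-v}\,U)$ tends to zero in $L^2$. Thus $\rho(v)/v\to\mathbb E(y-\psi'(z))^2=J$. ∎

**Lemma 2.** *The vector $D(a)$ does not depend on the choice of maximizer in (2). Let $\theta$ be supported on $T\in\mathcal C_k$, and let $g\sim N(0,I_p)$. For all $a,a',w\in\mathbb R^p$ and $\sigma\ge0$:*

1. *$\|D(a)-D(a')\|\le2\|a-a'\|$ and $\|D(a)-D(a')\|^2\le4\|a-a'\|_{\mathcal C}(\|a\|_{\mathcal C}+\|a'\|_{\mathcal C})$;*
2. *$\|(D(\theta+w)-\theta)|_T\|\le\|w\|_{\mathcal C}+\|w|_T\|$;*
3. *$\mathbb E\|D(\theta+\sigma g)|_{T^c}\|^2\le8k\sigma^2$;*
4. *$\|\widetilde D(a)-D(a)\|^2\le32\|a\|_{\mathcal C}^2/\log n$.*

*Proof.* Every $q\in\mathcal Q$ satisfies $\sum_iq_i\le k$ and $\sum_iq_iw_i^2\le\|w\|_{\mathcal C}^2$. Define
$$\Phi_a(m)=\frac14\min_{q\in\mathcal Q}\sum_i\frac{m_i^2}{q_i}+\frac14\|m\|^2-\langle a,m\rangle,$$
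with $0/0=0$. The function $m_i^2/q_i$ is jointly convex, so $\Phi_a$ is $\frac12$-strongly convex. For fixed $q$, minimizing over $m$ gives $m_i=\chi(q_i)a_i$, with value $-\frac12F(q)$, where $F(q)=\sum_ia_i^2\chi(q_i)$. Thus $D(a)$ is the unique minimizer of $\Phi_a$.

*Part 1.* Strong convexity gives
$$\tfrac12\|D(a)-D(a')\|^2\le\langle a-a',D(a)-D(a')\rangle.$$
This implies the first bound. The second follows from
$$|\langle w,D(a)\rangle|\le2\sum_iq_i|w_i||a_i|\le2\|w\|_{\mathcal C}\|a\|_{\mathcal C}.$$

*Part 2.* Let $a=\theta+w$, and let $q$ be a maximizer of $F$. Since $\chi'(q)=2/(1+q)^2$, optimality in the direction $1_T-q$ gives
$$\sum_{i\in T}\frac{(1-q_i)a_i^2}{(1+q_i)^2}\le\sum_{i\notin T}\frac{q_iw_i^2}{(1+q_i)^2}\le\|w\|_{\mathcal C}^2.$$
We have $a_i-D(a)_i=a_i(1-q_i)/(1+q_i)$, so the left side is at least $\|(a-D(a))|_T\|^2$. The triangle inequality finishes the proof.

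*Part 3.* By homogeneity we may take $\sigma=1$. Fix $i\notin T$, condition on the other coordinates, and write $\varphi(t)$ for $D(a)_i$ when $a_i=t$. The function $\varphi$ is 2-Lipschitz, and $\varphi(t)/t=\chi(q_i)\in[0,1]$. Hence $h(t)=\varphi(t)^2/t$ is Lipschitz, and almost everywhere
$$h'=2\chi(q_i)\varphi'-\chi(q_i)^2\le4\chi(q_i).$$
Gaussian integration by parts gives
$$\mathbb E\varphi(g_i)^2=\mathbb E[g_ih(g_i)]=\mathbb Eh'(g_i)\le4\,\mathbb E\chi(q_i).$$
Sum over $i\notin T$ and use $\sum_i\chi(q_i)\le2k$.

*Part 4.* We have $|\chi''|\le4$ on $[0,1]$, and $\sum_ia_i^2(q_i-q_i')^2\le2\|a\|_{\mathcal C}^2$ for $q,q'\in\mathcal Q$. So the curvature constant of $-F$ is at most $C_F=8\|a\|_{\mathcal C}^2$. After $j\ge1$ Frank–Wolfe steps with step sizes $2/(i+2)$, $i=0,1,\dots$, the optimality gap is at most $2C_F/(j+2)$ [19, Theorem 1]. Therefore
$$\tfrac14\|\widetilde D(a)-D(a)\|^2\le\Phi_a(\widetilde D(a))-\Phi_a(D(a))\le\frac{8\|a\|_{\mathcal C}^2}{j+2}.\qquad∎$$

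The next lemma is a form of Bolthausen's conditioning technique [20]. A similar coupling appears in [21].

**Lemma 3.** *Let $X$ be an $n\times p$ standard Gaussian matrix. Choose orthonormal vectors $b_0,\dots,b_{K-1}\in\mathbb R^p$ and $e_0,\dots,e_{K-1}\in\mathbb R^n$ in the order $b_0,e_0,b_1,e_1,\dots$. Each may depend on the preceding products $Xb_j$ and $X^\top e_l$, and on external randomness independent of $X$. Let $B$ and $E$ be the matrices with these columns.*

*On an extended probability space there are standard Gaussian matrices $H\in\mathbb R^{n\times K}$, $G\in\mathbb R^{p\times K}$, and $Z\in\mathbb R^{K\times K}$ such that*
$$XB=H+E(G^\top B-Z),\qquad X^\top E=G+B(H^\top E-Z^\top). \tag{8}$$
*The matrices $H$, $G$, and the external randomness are mutually independent. The columns $h_j$ of $H$ and $g_l$ of $G$ satisfy $h_0=Xb_0$ and $\langle g_l,b_j\rangle=Z_{lj}$ for $j\le l$.*

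*Proof.* Draw $Z$ independently of everything else. Let $\Pi_t$ project onto the orthogonal complement of $e_0,\dots,e_{t-1}$, and let $\Pi_t'$ project onto that of $b_0,\dots,b_t$. Put
$$h_t=\Pi_tXb_t+\sum_{l<t}Z_{lt}e_l,\qquad g_t=\Pi_t'X^\top e_t+\sum_{j\le t}Z_{tj}b_j.$$
Given the products revealed so far, the block of $X$ between the two unexplored subspaces is still standard Gaussian. Each entry of $Z$ is used once. So every vector in the sequence $h_0,g_0,h_1,g_1,\dots$ is standard Gaussian conditionally on its predecessors and the external randomness.

For $l<t$ we have $\langle g_l,b_t\rangle=\langle e_l,Xb_t\rangle$, and for $l\ge t$ we have $\langle g_l,b_t\rangle=Z_{lt}$. This gives the first identity in (8). For $j\le t$ we have $\langle h_j,e_t\rangle=\langle b_j,X^\top e_t\rangle$, and for $j>t$ we have $\langle h_j,e_t\rangle=Z_{tj}$. This gives the second. ∎

**Proof of Theorem 1.** The operation counts and the constraints on the output are immediate. Removing the validation batches does not affect (1). Fix $T\in\mathcal C_k$ containing $\mathrm{supp}(\theta^\star)$.

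Apply Lemma 3 with $b_0,b_1,\dots$ the Gram–Schmidt orthonormalization of $\theta^\star,\mu_1,\mu_2,\dots$, and $e_0,e_1,\dots$ that of $s_0,s_1,\dots$. If a vector lies in the span of its predecessors, choose any new orthogonal unit vector. The external randomness consists of the validation batches, the vectors $\xi_t,\xi_t'$, and the noise that generates $y$ from $X\theta^\star=rh_0$.

We prove by induction that
$$\langle\mu_t,\theta^\star\rangle=c_t+o_P(1), \tag{9}$$
$$\frac{\|s_t\|^2}n=1+o_P(1),\qquad a_t=\theta^\star+\frac{\gamma_t}nGE^\top s_t+o_P(1). \tag{10}$$
Line 7 ensures $\|\mu_t\|\le1$, and (9) is exact for $t=0$. Assume (9) at time $t$ and (10) at all earlier times.

*Step 1: the correction in line 1.* For $l<t$, equations (9) and (10) give
$$\langle\omega_t,s_l\rangle=\langle EG^\top\mu_t,s_l\rangle+o_P(n).$$
The vector $\xi_l'$ is independent of $\phi_l(y,o_l),s_0,\dots,s_{l-1}$. Hence $s_l$ is at distance at least $(\delta-o_P(1))\sqrt n$ from the span of its predecessors. (This use of added noise follows [22].) The Gram matrix of $s_0/\sqrt n,\dots,s_{t-1}/\sqrt n$ therefore has an inverse of size $O_P(1)$.

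The component of $EG^\top\mu_t$ along $e_l$, for $l\ge t$, is $\sum_{j\le t}Z_{lj}\langle b_j,\mu_t\rangle=O_P(1)$. It follows that $\omega_t=EG^\top\mu_t+o_P(\sqrt n)$. With $\beta_t=B^\top\mu_t$, equation (8) gives
$$o_t=H\beta_t+\sqrt{1-\|\beta_t\|^2}\,\xi_t+o_P(\sqrt n). \tag{11}$$

*Step 2: the scores.* The rows of $(H,\xi_t,\xi_t',y)$ are iid, with a law that does not depend on $n$. Write $(h,\xi,\xi',y)$ for one row. For $\beta$ in the unit ball of $\mathbb R^K$, put
$$U_\beta=\langle h,\beta\rangle+\sqrt{1-\|\beta\|^2}\,\xi,\qquad s_\beta=\phi_t(y,U_\beta)+\delta\xi'.$$
The functions $s_\beta^2$ and $s_\beta h$ are continuous in $\beta$ and have an integrable envelope. By the uniform law of large numbers, their empirical means converge to their expectations uniformly in $\beta$.

Let $f_0$ be the first coordinate vector of $\mathbb R^K$, so that $z=r\langle h,f_0\rangle$ and $\theta^\star=rBf_0$. Suppose that $r\langle\beta,f_0\rangle=c_t$. Then $U_\beta$ and $W=(z-c_tU_\beta)/\sqrt{v_t}$ are as in (3). Moreover,
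$$h=\beta\,U_\beta+\frac{rf_0-c_t\beta}{\sqrt{v_t}}\,W+h^\perp,$$
where $h^\perp$ is centered and independent of $(U_\beta,W,y,\xi')$. By (5),
$$\mathbb Es_\beta^2=1,\qquad \mathbb E[s_\beta h]=\frac{rf_0-c_t\beta}{\gamma_t}.$$
By (9) and uniform continuity, these identities hold up to $o_P(1)$ when the expectations are evaluated at $\beta_t$. Since $\phi_t$ is Lipschitz, (11) now gives $\|s_t\|^2/n=1+o_P(1)$ and
$$\frac{\gamma_t}nBH^\top s_t=\theta^\star-c_t\mu_t+o_P(1).$$
By (8), $X^\top s_t=GE^\top s_t+BH^\top s_t+O_P(\sqrt n)$. Substituting in line 4 proves (10).

*Step 3: denoising.* A standard Gaussian $k\times K$ matrix has operator norm above $\sqrt k+\sqrt K+x$ with probability at most $e^{-x^2/2}$ [23]. Writing $G_S$ for the rows of $G$ in $S$, we obtain
$$\max_{S\in\mathcal C_k}\|G_S\|_{\rm op}\le\sqrt{2L}+\sqrt k+O_P(1),\qquad \|G_T\|_{\rm op}\le\sqrt k+O_P(1). \tag{12}$$
For $\alpha\in\mathbb R^K$ put $a(\alpha)=\theta^\star+\gamma_tG\alpha/\sqrt n$. By (10), $a_t=a(\alpha_t)+o_P(1)$, where $\alpha_t=E^\top s_t/\sqrt n$ has norm $1+o_P(1)$. Lemma 2, part 2, together with (12) and (1), gives
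$$\|(D(a(\alpha_t))-\theta^\star)|_T\|\le\frac{\gamma_t}{\sqrt\tau}+o_P(1).$$

For each fixed $\alpha$, Lemma 2, part 3, gives $D(a(\alpha))|_{T^c}=o_P(1)$, because $k=o(n)$. By part 1 and (12), the map $\alpha\mapsto D(a(\alpha))$ is $\frac12$-Hölder on the ball $\|\alpha\|\le2$, with constant $O_P(1)$. A finite net shows that the convergence is uniform on this ball. In particular, it holds at $\alpha_t$.

Since $\|a_t\|_{\mathcal C}=O_P(1)$, parts 1 and 4 show that $m=\widetilde D(a_t)$ differs from $D(a(\alpha_t))$ by $o_P(1)$. Projecting $m$ onto the model moves it by at most $\|m|_{T^c}\|=o_P(1)$. Projecting next onto the ball does not increase the distance to $\theta^\star$. Thus
$$\|\theta^{(t+1)}-\theta^\star\|\le\frac{\gamma_t}{\sqrt\tau}+o_P(1).$$
By (5), $\gamma_t^2/\tau<v_{t+1}$. So with probability tending to one,
$$\|\theta^{(t+1)}-\theta^\star\|^2\le v_{t+1}. \tag{13}$$

*Step 4: calibration.* On the event (13),
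$$\langle\theta^{(t+1)},\theta^\star\rangle\ge\tfrac12\big(\|\theta^{(t+1)}\|^2+c_{t+1}^2\big)\ge\max\big\{c_{t+1}\|\theta^{(t+1)}\|,\ \tfrac12c_{t+1}^2\big\}.$$
For a fixed vector $m$, Gaussian integration by parts gives $\mathbb E[y\langle x,m\rangle]=J\langle\theta^\star,m\rangle$, and the variance of $y\langle x,m\rangle$ is $O(\|m\|^2)$. The validation batch is independent of $\theta^{(t+1)}$, so $\hat c=\langle\theta^{(t+1)},\theta^\star\rangle+o_P(1)$. Line 7 now gives (9) at time $t+1$.

This completes the induction. The theorem is (13) for $t=K-1$. ∎

For the lower bound we need the information that one response carries about a small part of the signal. In (3), write
$$W=\sqrt\eta\,W_1+\sqrt{1-\eta}\,W_2,\qquad\eta\in(0,1],$$
with $W_1,W_2$ independent standard normal variables. Let $\lambda_{v,\eta}(y,U,W_1)$ be the density of the law of $(y,U,W_1)$ with respect to the product of the laws of $(y,U)$ and $W_1$. Let $I_{v,\eta}=\mathbb E\log\lambda_{v,\eta}$ be the corresponding mutual information.

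**Lemma 4.** *The quantities $I_{v,\eta}$ are finite, and $I_{v,\eta}/\eta\to\rho(v)/2$ as $\eta\to0$. If $W',W''$ are jointly standard normal with correlation $\omega\in[0,1)$ and are independent of $(y,U)$, then*
$$\mathbb E\big[\lambda_{v,1}(y,U,W')\,\lambda_{v,1}(y,U,W'')\big]\le\frac1{1-\omega}. \tag{14}$$

*Proof.* Comparing the law of $y$ given $z$ with its law at $z=0$ gives
$$I_{v,\eta}\le I(z;y)\le\mathbb E[z\psi'(z)-\psi(z)+\psi(0)]<\infty.$$

For fixed $(y,U)$, the function $w\mapsto\lambda_{v,1}(y,U,w)$ grows at most exponentially, because $\psi$ is convex. Expand it in the orthonormal Hermite polynomials $\mathrm{He}_j$. The coefficients are $A_j=\mathbb E[\mathrm{He}_j(W)\mid y,U]$, and
$$A_0=1,\qquad \mathbb EA_1^2=\rho(v),\qquad \mathbb EA_j^2\le1.$$
The left side of (14) is $\sum_j\omega^j\,\mathbb EA_j^2$, which proves (14).

Averaging over $W_2$ gives $\lambda_{v,\eta}=\sum_j\eta^{j/2}A_j\mathrm{He}_j(W_1)$. Hence $(\lambda_{v,\eta}-1)/\sqrt\eta\to A_1W_1$ in $L^2$ of the product law. Under that law, $I_{v,\eta}$ is the mean of $f(\lambda_{v,\eta}-1)$, where $f(x)=(1+x)\log(1+x)-x$. We have $0\le f(x)\le x^2$, and $f(x)/x^2\to\frac12$ as $x\to0$. Uniform integrability gives $I_{v,\eta}/\eta\to\rho(v)/2$. ∎

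**Proof of Theorem 2.** We may assume $\epsilon<v^\star$. Fix $v\in(v^\star-\epsilon,v^\star)$, so that $\tau\rho(v)<1$. By Lemma 4 there is an integer $d\ge2$ with
$$3c:=\frac1d-2\tau I_{v,1/d}>0. \tag{15}$$
Put
$$Q=e^{cL},\qquad \ell=\lfloor(k-1)/d\rfloor,\qquad M=\lfloor p/k\rfloor,\qquad N=\lfloor e^{L/d}\rfloor.$$
By (6), $M\ge k^2$ and $n=o(\ell\log M)$.

*Step 1: the instance.* Reserve one coordinate, called $0$. Form $d$ blocks, each consisting of $\ell$ disjoint rows of $M$ further coordinates. A *word* of a block is a set containing one coordinate from each of its rows.

For each block, draw a list of $N$ independent uniform words. Let $\mathcal C_k$ consist of all unions of $\{0\}$ with one listed word from each block. These sets have size at most $k$, and $|\mathcal C_k|\le N^d\le e^L$. The oracle maximizes separately in each block, breaking ties by a fixed ordering of all words.

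Let $T_b$ be the first word drawn in block $b$, and call the later entries *decoys*. Put $T=\bigcup_bT_b$ and
$$\theta^\star=\sqrt{r^2-v}\;1_{\{0\}}+\sqrt{\frac v{d\ell}}\;1_T.$$
Write $U_i=x_{i0}$, and $W_i(R)=|R|^{-1/2}\sum_{j\in R}x_{ij}$ for a set $R$ of coordinates.

Let $\mathbb P$ be the resulting law. Let $\mathbb P_0$ be the law with the same covariates and lists, but with each $y_i$ drawn given $U_i$ alone, from its conditional law in (3). Under $\mathbb P_0$ the data are independent of the lists, and
$$\frac{d\mathbb P}{d\mathbb P_0}=\Lambda:=\prod_i\lambda_{v,1}(y_i,U_i,W_i(T)).$$
Define $\mathbb P_b$ by
$$\frac{d\mathbb P_b}{d\mathbb P_0}=\Lambda_b:=\prod_i\lambda_{v,1/d}(y_i,U_i,W_i(T_b)).$$
Under $\mathbb P_b$, the contribution of the other blocks to each linear predictor is replaced by independent Gaussian noise.

*Step 2: the other blocks act as noise.* We show that the laws of $(\text{data},T_b)$ under $\mathbb P$ and $\mathbb P_b$ are $o(1)$ apart in total variation. We use a truncated second moment, as in [24].

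Condition on $T_b$. Put $R=T\setminus T_b$, $m=(d-1)\ell$, and $v'=v(1-1/d)$. Given $R$, the likelihood ratio of the two laws is
$$\Gamma_R=\prod_i\lambda_{v',1}(y_i,U_i',W_i(R)),\qquad U_i'=\frac{\sqrt{r^2-v}\,U_i+\sqrt{v/d}\,W_i(T_b)}{\sqrt{r^2-v'}}.$$
Let $A=I_{v',1}+1$ and $\widetilde\Gamma_R=\Gamma_R1\{\Gamma_R\le e^{An}\}$. The law of large numbers under $\mathbb P$ gives $\mathbb E_b\widetilde\Gamma_R=1-o(1)$.

Suppose that $|R\cap R'|=\omega m$. If $\omega\le\frac12$, then (14) gives
$$\mathbb E_b[\widetilde\Gamma_R\widetilde\Gamma_{R'}]\le(1-\omega)^{-n}\le e^{2n\omega}.$$
If $\omega>\frac12$, truncation bounds the same expectation by $e^{An}$. In both cases it is at most $e^{2An\omega}$.

For independent uniform $R$ and $R'$, the overlap $\omega m$ is binomial with parameters $m$ and $1/M$. Writing $\mathbb E_R$ for the average over $R$, we obtain
$$\mathbb E_b\big(\mathbb E_R\widetilde\Gamma_R\big)^2\le\Big(1+\frac{e^{2An/m}}M\Big)^m=1+o(1),$$
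because $e^{2An/m}=M^{o(1)}$ and $m\le\sqrt M$. So $\mathbb E_R\widetilde\Gamma_R\to1$ in $L^2(\mathbb P_b)$. The truncation removes mass $o(1)$, and hence $\mathbb E_R\Gamma_R\to1$ in $L^1(\mathbb P_b)$. This proves the claim.

*Step 3: the oracle never returns a true word.* Let $\mathcal C^{(0)}$ be the model built from the decoys alone. Let $\mathcal C^{(b)}$ be the model in which $T_b$ is restored to list $b$. Run the algorithm on each of these models with the same data and random seed, stopping it after $Q$ calls. Let $\mathcal E_b$ be the event that the run on $\mathcal C^{(b)}$ receives $T_b$ in some answer.

Under $\mathbb P_0$, the $N$ entries of list $b$ are exchangeable and independent of everything else in that run. At most $Q$ distinct words of this block are returned. The probability that $T_b$ also occurs as a decoy is at most $NM^{-\ell}$. Thus, for large $n$,
$$\mathbb P_0(\mathcal E_b)\le\frac QN+NM^{-\ell}\le\frac{Q+1}N.$$
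By the law of large numbers and (15), $\log\Lambda_b\le(1/d-2c)L$ with $\mathbb P_b$-probability tending to one. Therefore
$$\mathbb P_b(\mathcal E_b)\le o(1)+e^{(1/d-2c)L}\,\frac{Q+1}N=o(1).$$

The event $\mathcal E_b$ depends only on the data, $T_b$, the decoys, and the seed. The last two are independent of the first two under both $\mathbb P$ and $\mathbb P_b$. Step 2 gives $\mathbb P(\mathcal E_b)=o(1)$. Since $d$ is fixed, with probability tending to one no $\mathcal E_b$ occurs.

On that event, the runs on $\mathcal C_k$, on $\mathcal C^{(0)}$, and on all $\mathcal C^{(b)}$ coincide. To see this, suppose they agree up to a query. In block $b$, the answer for $\mathcal C_k$ is the answer for $\mathcal C^{(b)}$. It is not $T_b$, so it is also the answer when $T_b$ is deleted. All runs therefore receive the same answer. It remains to bound the error of the output $\widehat\theta_0$ of the run on $\mathcal C^{(0)}$.

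*Step 4: the data alone do not locate the support.* Choose $\eta>0$ with $(1-\eta)^3v>v^\star-\epsilon$. If $\|\widehat\theta_0\|>2r$, the squared error exceeds $r^2$. Otherwise the set
$$S=\Big\{j:(\widehat\theta_0)_j>\eta\sqrt{v/(d\ell)}\Big\}$$
has size $O(k)$. If $|S\cap T|\le\eta d\ell$, the coordinates in $T\setminus S$ alone contribute squared error at least $(1-\eta)^3v$.

Let $\mathcal F$ be the event that $\|\widehat\theta_0\|\le2r$ and $|S\cap T|>\eta d\ell$. Under $\mathbb P_0$, the estimate $\widehat\theta_0$ is independent of $T$. A union bound over the subsets of $S$ gives
$$\mathbb P_0(\mathcal F)\le2^{O(k)}M^{-\eta d\ell}.$$
Under $\mathbb P$, we have $\log\Lambda\le(I_{v,1}+1)n$ with probability tending to one. Since $n+k=o(\ell\log M)$,
$$\mathbb P(\mathcal F)\le o(1)+e^{(I_{v,1}+1)n}\,2^{O(k)}M^{-\eta d\ell}=o(1).$$
Outside $\mathcal F$, the squared error is at least $v^\star-\epsilon$. Together with Step 3, this proves the theorem. ∎

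## References

[1] S. Bahmani, P. T. Boufounos, and B. Raj, "Learning model-based sparsity via projected gradient descent," arXiv:1209.1557.

[2] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," arXiv:1406.1579.

[4] P. Jain, N. Rao, and I. Dhillon, "Structured sparse regression via greedy hard-thresholding," arXiv:1602.06042.

[5] P. Abdalla, R. Balan, and J. Chen, "Uniform recovery of structured signals from nonlinear observations: Improved error rates," arXiv:2604.20075.

[6] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," arXiv:1507.04793.

[7] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

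[8] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," in *Proc. ISIT*, 2011.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," arXiv:1708.03395.

[11] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

[12] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[13] L. Jacob, G. Obozinski, and J.-P. Vert, "Group lasso with overlap and graph lasso," in *Proc. ICML*, 2009.

[14] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Proc. NIPS*, 2012.

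[15] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy $Q$-aggregation," arXiv:1203.2507.

[16] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[18] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[20] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

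[21] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782.

[22] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, 2020.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[24] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.
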